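# Sharp lower bounds on spectral collapse in random matrices with ordered variance profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A running normalization can collapse the eigenvalue densities of a random matrix ensemble across system sizes. We determine how narrow the collapsed spectrum can be. We consider real symmetric matrices with independent centered entries that share one standardized law and whose variances do not increase along rows or columns. Among all such ensembles with a given running normalization, the one whose profile depends only on $\max(j,k)$ minimizes every even moment of the finite-$N$ self-consistent density. For a power-law flow with Beta function $\beta\in(-1,1]$, the largest collapsed eigenvalue is asymptotically at least a constant $E_\beta$ if the coupling is relevant, at least $\sqrt{\log N}$ if it is marginal, and at least of order $N^{|\beta|/2}$ if it is irrelevant. For entries with a finite fourth moment all three bounds are attained, the first two with the exact constant. The extremal collapsed density has an explicit moment recursion, and at marginality it is an Askey–Wimp–Kerov law. For Wishart-type matrices we obtain the same three regimes up to constants.

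## I. Introduction

The stability of a complex system is often read off the largest eigenvalue of its interaction matrix [1]. When the system is observed at several sizes $N$, a stability threshold can be carried from one size to another only if this eigenvalue scales like the rest of the spectrum.

Fleig [2] introduced a renormalization group (RG) scheme for comparing spectra across sizes. It decimates the units of smallest variance and lets the normalization run so that the second moment stays fixed. For the variance profile $j^{-\alpha}k^{-\alpha}$ with $\alpha<1$, the bulk density collapses and the Beta function is $\beta=1-2\alpha$. Reference [2] proposes to transfer edge thresholds across sizes and to extend the scheme to other ensembles, and it leaves control of the edge open. For this profile, however, the first row alone pushes the largest collapsed eigenvalue to at least order $N^{\alpha/2}$ (see [3] for similar growth in a related model). We ask whether this is a defect of the profile or is forced by the RG flow, and what the best ensemble with the same flow achieves.

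Random matrix theory (RMT) describes the spectrum for a *given* profile. The bulk follows from a vector Dyson equation [4,5], and its edge from a variational formula [6,7]. The norm converges to this edge for bounded profiles under moment conditions [8], and more generally when single entries are small enough [9,10]. Latała's inequality [11] bounds the norm up to a constant. Two extremal results are closest to our question. At fixed total variance the semicircle has the smallest even moments, by Sidorenko's inequality for trees [12]. At fixed row and entry bounds, block-diagonal profiles maximize the moments [13]. Neither uses the dependence of the normalization on size, so neither sees the Beta function.

We solve the extremal problem in which the whole running normalization is prescribed. The competitors are all *ordered* profiles, for which decimation removes the smallest variances. The minimizer spreads the variance evenly over each shell $\max(j,k)=n$. This gives the three RG regimes a spectral meaning: under a power-law flow, and with four moments, some ordered ensemble has a bounded collapsed edge if and only if the coupling is relevant. At marginality the minimizer has the kernel $1/\max(x,y)$, familiar from growing random graphs [14]. Its density turns out to be a law of Askey, Wimp and Kerov [15,16], which also occurs in high-temperature Gaussian ensembles [17].

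We treat the Wigner-type ensemble in full and then give the corresponding orders for the Wishart-type ensemble. Longer proofs are in the appendices.

## II. Wigner ensemble with ordered variance profile

### A. Ensemble definition

A profile $(s_{jk})_{j,k\ge1}$ is *ordered* if it is symmetric, nonnegative and nonincreasing in each index, with $s_{11}>0$. Let $\xi_{jk}$, $j\le k$, be independent copies of a real variable $\xi$ with mean zero and variance one. Set

$$X_{jk}=X_{kj}=\sqrt{V_{jk}}\,\xi_{jk},\qquad V_{jk}=(1+\delta_{jk})s_{jk}.$$

The top-left $N\times N$ corners are $\mathbf X_N$ and $\mathbf V_N$, and decimation passes to a smaller corner. As in [2], the running normalization fixes the mean second moment of $\mathbf X_N/\sqrt{\gamma(N)}$ to one:

$$\gamma(N)=\frac1N\sum_{j,k\le N}V_{jk}=\frac2N\sum_{n\le N}n\kappa_n,\qquad \kappa_n:=\frac1n\sum_{j\le n}s_{jn}.\tag{1}$$

Thus $\gamma$ and the shell averages $\kappa_n$ determine each other. Ordering gives $\kappa_{n+1}\le\frac1n\sum_{j\le n}s_{j,n+1}\le\kappa_n$. The *shell profile*

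$$\bar s_{jk}:=\kappa_{\max(j,k)}$$

is therefore ordered, and it has the same normalization as $s$ at every size. Bars denote quantities of the shell ensemble.

The largest row sum of $\mathbf V_N$ is $d_N:=\sum_{k\le N}V_{1k}$, and $d_N\ge\bar d_N=\kappa_1+\sum_{n\le N}\kappa_n$. We also define

$$\Gamma(N):=\sum_{n\le N}\frac{\gamma(n)}n,\qquad\text{which satisfies}\qquad \tfrac14\Gamma(N)\le\bar d_N\le2\Gamma(N).\tag{2}$$

The two bounds follow from Eq. (1), using $\sum_{n\ge k}n^{-2}\le2/k$ and $\gamma(n)/n\ge\kappa_n$.

### B. RMT definitions

For any symmetric $N\times N$ matrix $\mathbf V$ with nonnegative entries, consider the fixed-point equation

$$\frac1{G_j(z)}=z-\sum_kV_{jk}G_k(z),\qquad \Im G_j<0\ \text{ for }\Im z>0.\tag{3}$$

It has a unique solution, and $G_j(z)=\int(z-x)^{-1}d\rho_{N,j}(x)$ for a symmetric, compactly supported probability measure $\rho_{N,j}$ [4]. The self-consistent density is $\rho_N:=N^{-1}\sum_j\rho_{N,j}$, and $\Lambda(\mathbf V)$ denotes the right end of its support. For $s_{jk}=(jk)^{-\alpha}$, Eq. (3) is the finite-$N$ equation of [2], including its local term.

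Expanding at infinity, the moments $t_p(j):=\int x^{2p}d\rho_{N,j}$ obey

$$t_0=1,\qquad t_{p+1}=\sum_{a+b=p}t_a\,\mathbf Vt_b,\tag{4}$$

where vectors are multiplied entrywise. Equivalently, $t_p(j)$ is a sum over rooted plane trees with $p$ edges and over vertex labels, with root label $j$ and a factor $V_{kl}$ for each edge.

**Lemma 1.** *Let $d$ be the largest row sum of $\mathbf V$.*

*(a) $\Lambda(\mathbf V)=\inf_{g>0}\max_j\,[1/g_j+(\mathbf Vg)_j]$.*

*(b) $\Lambda$ is entrywise nondecreasing, subadditive and homogeneous of degree $1/2$, and $\sqrt d\le\Lambda\le2\sqrt d$.*

*(c) For each $\varepsilon>0$ there is a $p$, independent of $N$ and $\mathbf V$, such that $\Lambda\le(1+\varepsilon)\max_jt_p(j)^{1/2p}$.*

Part (a) is a case of Lehner's formula [6]. All three parts are proved in Appendix A.

### C. Comparison of fixed points

**Theorem 1.** *For every ordered profile and every $N$,*

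$$\int\phi\,d\rho_N\ge\int\phi\,d\bar\rho_N$$

*for $\phi(x)=x^{2p}$ with $p\in\mathbb N$, and for $\phi(x)=-\log(\eta^2+x^2)$ with $\eta>0$. In particular, $\Lambda(\mathbf V_N)\ge\Lambda(\bar{\mathbf V}_N)$.*

*Proof.* Let $\mathcal C$ be the cone of nonnegative nonincreasing vectors. It is closed under products. It is also preserved by $\mathbf V=\mathbf V_N$, because both terms of $(\mathbf Vf)_j=\sum_ks_{jk}f_k+s_{jj}f_j$ are nonincreasing in $j$ for $f\in\mathcal C$. The same holds for $\bar{\mathbf V}$, so $t_p,\bar t_p\in\mathcal C$.

Summing shell by shell gives

$$\langle f,(\mathbf V-\bar{\mathbf V})g\rangle=\sum_{n\le N}\sum_{j\le n}(s_{jn}-\kappa_n)(f_jg_n+f_ng_j).\tag{5}$$

The sequence $s_{jn}-\kappa_n$, $j\le n$, is nonincreasing and sums to zero. By Chebyshev's sum inequality, Eq. (5) is nonnegative for $f,g\in\mathcal C$.

We claim that $\langle f,t_p\rangle\ge\langle f,\bar t_p\rangle$ for all $f\in\mathcal C$. If this holds for $a$ and $b$, then

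$$\begin{aligned}\langle f,t_a\mathbf Vt_b\rangle&\ge\langle f\,\mathbf Vt_b,\bar t_a\rangle=\langle\mathbf V(f\bar t_a),t_b\rangle\\&\ge\langle\mathbf V(f\bar t_a),\bar t_b\rangle\ge\langle f,\bar t_a\bar{\mathbf V}\bar t_b\rangle.\end{aligned}\tag{6}$$

The claim follows from Eq. (4) by induction. Taking $f=1$ compares the moments, and letting $p\to\infty$ compares the edges. The logarithm is treated in Appendix A. ∎

The second moments agree. Integrating $\log(1+x^2/\eta^2)$, or its difference from $x^2/\eta^2$, against $\eta^{r-1}d\eta$ therefore shows that the shell ensemble also maximizes $\int|x|^rd\rho_N$ for $0<r<2$ and minimizes it for $2<r<4$.

## III. Renormalization group analysis

### A. RG condition and the spectral edge

We next pass from the fixed-point equation to the random matrix. The lower bound needs no moment beyond the second.

**Theorem 2.** *Let the profile be ordered.*

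*(i) If $d_N\to\infty$, in particular if $\Gamma(N)\to\infty$, then for every $\varepsilon>0$, with probability tending to one,*

$$\lambda_{\max}(\mathbf X_N)\ge(1-\varepsilon)\Lambda(\mathbf V_N)\ge(1-\varepsilon)\Lambda(\bar{\mathbf V}_N)\ge\tfrac{1-\varepsilon}2\sqrt{\Gamma(N)}.$$

*(ii) If $\mathbb E\xi^4<\infty$, then $\mathbb E\|\bar{\mathbf X}_N\|\le C\|\xi\|_4\sqrt{\Gamma(N)}$ with $C$ universal. If also $\Gamma(\lceil\log^5N\rceil)=o(\Gamma(N))$, then $\lambda_{\max}(\bar{\mathbf X}_N)/\Lambda(\bar{\mathbf V}_N)\to1$ in probability.*

The proof is in Appendix B. We call

$$\ell_N:=\lambda_{\max}(\mathbf X_N)/\sqrt{\gamma(N)}$$

the *collapsed edge*.

**Corollary.** *Let $\mathbb E\xi^4<\infty$, and let $\gamma$ be the normalization of some ordered profile. There is an ordered ensemble with this normalization and with $\ell_N$ bounded in probability if and only if $\Gamma(N)=O(\gamma(N))$.*

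*Proof.* Sufficiency is Theorem 2(ii). For necessity, suppose $\Gamma/\gamma$ is unbounded. If $\Gamma\to\infty$, apply Theorem 2(i). Otherwise $\liminf\gamma=0$, while $\lambda_{\max}(\mathbf X_N)\ge X_{11}$, which is positive with positive probability. ∎

### B. Beta function and RG regimes

We say that the flow has Beta function $\beta$ if

$$\gamma(N)\sim\gamma_0N^\beta,\qquad\gamma_0>0,\quad -1<\beta\le1.\tag{7}$$

This is the decimation convention of [2], whose ensemble satisfies Eq. (7) with $\beta=1-2\alpha$ for $0\le\alpha<1$. Put $c:=(1+\beta)/2$ and $M_0:=1$. Whenever $1+\beta p>0$, define

$$(1+\beta p)M_p=c\Big[(2p-1)M_{p-1}+\sum_{a+b=p-1}(1+\beta a)M_aM_b\Big],\tag{8}$$

and otherwise set $M_p:=\infty$. For $\beta>0$ let $E_\beta:=\lim_pM_p^{1/2p}$. Appendix C shows that this limit exists and that

$$\frac{(1+\beta)(2+\beta)}{2\beta}\le E_\beta^2\le\frac{(1+\beta)^2}{\beta},\qquad E_\beta>2\ \text{ for }\beta<1.\tag{9}$$

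In particular $E_\beta\sim\beta^{-1/2}$ as the flow approaches marginality.

**Theorem 3.** *Every ordered ensemble satisfying Eq. (7) obeys the lower bounds in the table. The last column holds if $\mathbb E\xi^4<\infty$.*

| Regime | Every ordered ensemble | Shell ensemble |
|---|---|---|
| Relevant, $\beta>0$ | $\ell_N\ge E_\beta-o_P(1)$ | $\bar\ell_N\to E_\beta$ in probability |
| Marginal, $\beta=0$ | $\ell_N\ge(1-o_P(1))\sqrt{\log N}$ | $\bar\ell_N/\sqrt{\log N}\to1$ in probability |
| Irrelevant, $\beta<0$ | $\liminf N^{\beta/2}\ell_N>0$ a.s. | $N^{\beta/2}\bar\ell_N$ has a finite limit a.s. |

The proof is in Appendix D. For comparison, the ensemble of [2] has $d_N/\gamma(N)\sim(1-\alpha)N^\alpha$. Theorem 2(i) and Lemma 1(b) give

$$\ell_N\ge(1-o_P(1))\sqrt{1-\alpha}\,N^{\alpha/2}\qquad(0<\alpha<1).$$

For $\alpha<1/2$ this divergence is a defect of the profile. At $\alpha=0.3$, for example, the shell ensemble has the same normalization at every size and a limiting edge between $2.04$ and $2.22$. For $\alpha\ge1/2$, divergence is forced by the flow.

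### C. Collapsed density and the Callan–Symanzik equation

The same ensemble is extremal for the collapsed curve, that is, for the limiting empirical eigenvalue distribution of $\mathbf X_N/\sqrt{\gamma(N)}$.

**Theorem 4.** *Let the profile be ordered and satisfy Eq. (7).*

*(i) The shell ensemble collapses almost surely onto a symmetric law $\mu_\beta$. This law depends only on $\beta$, and $\int x^{2p}d\mu_\beta=M_p$.*

*(ii) Suppose the original ensemble collapses in probability onto a nonrandom law $\mu$ with second moment one. Then $\int x^{2p}d\mu\ge M_p$ for all $p$. For $-1/2<\beta<1$, equality at $p=2$ forces $\mu=\mu_\beta$.*

*(iii) For $\beta>0$, the right edge of $\mu_\beta$ is $E_\beta$. Its resolvent $G(z)=\int(z-x)^{-1}d\mu_\beta$ solves the closed Callan–Symanzik equation*

$$\Big(1-\frac\beta2\Big)G-\frac\beta2\,zG'=\frac{1-cG'}{z-cG},\tag{10}$$

*and $E_\beta^2=c\,[\,2/\beta+E_\beta G(E_\beta)\,]$.*

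*(iv) With $\operatorname{erfi}x=\frac2{\sqrt\pi}\int_0^xe^{y^2}dy$, the marginal law is*

$$d\mu_0(x)=\frac2{\pi^{3/2}}\,\frac{e^{x^2}}{1+(\operatorname{erfi}x)^2}\,dx.\tag{11}$$

The proof is in Appendix C. As a check, at $\beta=1$ Eq. (8) gives $1,2,5,\dots$, and the semicircle resolvent solves Eq. (10).

Under the hypothesis of (ii), the Beta function thus imposes the sharp kurtosis bound

$$\int x^4d\mu\ge\frac{(1+\beta)(5+\beta)}{2(1+2\beta)}\qquad(\beta>-\tfrac12).$$

The density in Eq. (11) decays like $x^2e^{-x^2}$, so every such marginal curve has $\int e^{x^2}d\mu=\infty$. For $\beta<0$, the moment of order $2p$ diverges as soon as $p\ge1/|\beta|$.

## IV. Wishart ensemble with ordered variance profile

Let $\mathbf Y$ be $T\times N$ with $N=\lceil qT\rceil$ for fixed $q>0$. Its entries are $\sqrt{s_{tj}}\,\xi_{tj}$, with independent copies of $\xi$. The profile is nonincreasing in each index but need not be symmetric. As in [2], set

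$$\gamma^2(T)=\frac1N\sum_{t\le T,\,j\le N}s_{tj},\qquad \mathbf C=\mathbf Y^T\mathbf Y/\gamma^2(T).$$

**Theorem 5.** *Suppose $\gamma^2(T)\asymp T^\beta$ with $-1<\beta\le1$. Then, in probability, $\lambda_{\max}(\mathbf C)$ is at least of order $1$, $\log T$ or $T^{|\beta|}$ for $\beta>0$, $\beta=0$ or $\beta<0$, respectively. If $\mathbb E\xi^4<\infty$, the profile $s_{tj}=\max(t,j)^{\beta-1}$ attains these orders.*

*Proof.* Use $s_{tj}\le s_{t1}$ for $j\le t$ and $s_{tj}\le s_{1j}$ for $j>t$. This gives

$$\frac{\gamma^2(n)}n\le\frac1{qn^2}\Big(\sum_{t\le n}t\,s_{t1}+\sum_{j\le\lceil qn\rceil}j\,s_{1j}\Big).$$

Summing over $n\le T$ yields

$$\sum_{n\le T}\frac{\gamma^2(n)}n\le C_q\Big(\sum_{t\le T}s_{t1}+\sum_{j\le N}s_{1j}\Big).$$

For $\beta\ge0$, the larger of the two sums on the right diverges, while its terms are at most $s_{11}$. By the weak law for weighted sums, it is asymptotic to the squared norm of the first column or row. That squared norm is at most $\|\mathbf Y\|^2$. For $\beta<0$, infinitely many variances are positive, so the nondecreasing sequence $\|\mathbf Y\|$ is eventually positive almost surely.

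The stated profile has $\gamma^2\asymp T^\beta$, and Eq. (B1) below gives $\mathbb E\|\mathbf Y\|\le C\|\xi\|_4\big(\sum_{n\le\max(T,N)}n^{\beta-1}\big)^{1/2}$. ∎

## V. Discussion

For ordered ensembles, the running normalization alone sets a lower bound on the width of the collapsed spectrum. Under a power-law flow, edge thresholds can be transferred across sizes only if the coupling is relevant. Even then the profile must be suitable, as the ensemble of [2] shows.

The ordering cannot be dropped. A tridiagonal matrix with random signs has $\beta=0$ and norm at most $2$. The boundary case $\beta=-1$, and normalizations with logarithmic corrections, are covered by Theorems 1 and 2 but not by Theorems 3 and 4. In the irrelevant regime, and for Wishart-type matrices, we have determined only the optimal order. The sharp Wishart constant as a function of $q$ remains open.

## Appendix A: Variational formulas for the fixed point

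**Proof of Lemma 1.** (a) For real $z>\Lambda$, the vector $g=G(z)$ is positive and satisfies $1/g+\mathbf Vg=z$. Conversely, suppose $g>0$ and $1+g\mathbf Vg\le zg$. Put $g^{(P)}=\sum_{p<P}t_pz^{-2p-1}$. By Eq. (4), $zg^{(P+1)}\le1+g^{(P)}\mathbf Vg^{(P)}$. Induction gives $g^{(P)}\le g$ for all $P$, so the moment series converge at $z$ and $\Lambda\le z$.

(b) Monotonicity and homogeneity follow from (a). For subadditivity, combine two trial vectors by $1/g=1/g'+1/g''$. The upper bound uses the constant trial vector $d^{-1/2}$, and the lower bound uses $\max_jt_1(j)=d$.

(c) Choose $P$ with $P(1+\varepsilon)^{-2P}\le\varepsilon$. Set $\tau=\max_jt_{2P}(j)^{1/4P}$, $z=(1+\varepsilon)\tau$ and $g=g^{(P)}$. Jensen's inequality gives $t_p\le\tau^{2p}$ for $p\le2P$. Since $zg\ge1$,

$$1+g\mathbf Vg\le\sum_{p<2P}t_pz^{-2p}\le zg+\varepsilon\le(1+\varepsilon)zg.$$

By (a), $\Lambda\le(1+\varepsilon)^2\tau$. Renaming $\varepsilon$ finishes the proof. ∎

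**The logarithm in Theorem 1.** We use the functional of [4],

$$J_{\mathbf V}(v)=\eta\sum_jv_j+\tfrac12\langle v,\mathbf Vv\rangle-\sum_j\log v_j-N,\qquad v>0.$$

It is convex in $\log v$. By Eq. (3), the vector $v_j=iG_j(i\eta)=\int\eta(\eta^2+x^2)^{-1}d\rho_{N,j}$ is a critical point, and hence a minimizer. The minimum has $\eta$-derivative $\sum_jv_j$ and equals $N\log\eta+o(1)$ as $\eta\to\infty$. Therefore

$$\min J_{\mathbf V}=\frac N2\int\log(\eta^2+x^2)\,d\rho_N.$$

The shell minimizer satisfies $1/\bar v_j-\kappa_j\bar v_j=\eta+\sum_k\bar s_{jk}\bar v_k$. The right side is nonincreasing in $j$. If $\bar v_{j+1}<\bar v_j$, the left side would strictly increase. So $\bar v$ is nondecreasing, and Chebyshev's inequality makes Eq. (5) nonpositive for $f=g=\bar v$. Hence $\min J_{\mathbf V}\le J_{\mathbf V}(\bar v)\le\min J_{\bar{\mathbf V}}$. ∎

## Appendix B: The largest eigenvalue

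### 1. Proof of Theorem 2(i)

Only the first inequality needs proof. The others follow from Theorem 1, Lemma 1(b) and Eq. (2).

Suppose first that $\xi$ is bounded. Write $d=d_N$, and note that all variances are at most the constant $V_{11}$. For fixed $r$, expand $\mathbb E(\mathbf X_N^r)_{11}$ in closed walks from site $1$. Only walks that use each of their edges at least twice contribute.

Consider a walk shape that visits $m$ sites other than $1$. Keep one variance on each edge of a spanning tree, bound the remaining factors by a constant, and sum the labels from the leaves. The shape contributes $O(d^m)$. We have $m\le r/2$, with equality only for trees traversed twice. Their sum differs from $t_{r/2}(1)$ only by labelings with a repeated label, which contribute $O(d^{r/2-1})$ by the same estimate. With $t_{r/2}:=0$ for odd $r$, we obtain

$$\mathbb E(\mathbf X_N^r)_{11}=t_{r/2}(1)+o(d^{r/2}).$$

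The square of $(\mathbf X_N^r)_{11}$ is a sum over walks of length $2r$ that also return to $1$ at time $r$. The twice-traversed trees among these are pairs of such trees joined at the root. Hence $\mathbb E[(\mathbf X_N^r)_{11}^2]=t_{r/2}(1)^2+o(d^r)$.

Every subsequence has a further subsequence along which $\Lambda(\mathbf V_N)/\sqrt d\to\lambda$ and $\rho_{N,1}$, rescaled by $\sqrt d$, converges to a symmetric law $\nu$ on $[-2,2]$. By the two moment estimates, the spectral measure of $\mathbf X_N/\sqrt d$ at the first basis vector converges to $\nu$ in probability. Since $t_p\in\mathcal C$, we have $\max_jt_p(j)=t_p(1)$. Lemma 1(c) then gives $\max\operatorname{supp}\nu\ge\lambda$. Thus $\lambda_{\max}(\mathbf X_N)/\sqrt d\ge\lambda-o_P(1)$, and $\lambda\ge1$, which proves the bounded case.

For general $\xi$, choose a finite partition of $\mathbb R$ such that the conditional mean $\xi'$ of $\xi$ on its cell has variance at least $1-\varepsilon$. Build $\mathbf X'$ from the bounded variables $\xi'_{jk}$, and let $u$ be a unit top eigenvector of $\mathbf X'$. Given all the cells, the variables $\xi_{jk}-\xi'_{jk}$ are independent and centered, with variances at most some $C_\varepsilon$. So $\langle u,(\mathbf X_N-\mathbf X')u\rangle$ has mean square at most $4C_\varepsilon V_{11}$. Consequently

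$$\lambda_{\max}(\mathbf X_N)\ge\lambda_{\max}(\mathbf X')-O_P(1)\ge(\sqrt{1-\varepsilon}-o_P(1))\,\Lambda(\mathbf V_N),$$

where we used $\Lambda(\mathbf V_N)\to\infty$. ∎

### 2. Proof of Theorem 2(ii)

We use two published bounds. First, a matrix $\mathbf A$ with independent centered entries satisfies [11]

$$\mathbb E\|\mathbf A\|\le C\Big[\max_j\Big(\sum_k\mathbb EA_{jk}^2\Big)^{1/2}+\max_k\Big(\sum_j\mathbb EA_{jk}^2\Big)^{1/2}+\Big(\sum_{j,k}\mathbb EA_{jk}^4\Big)^{1/4}\Big].\tag{B1}$$

Second, let $\mathbf A$ be symmetric and $N\times N$, $N\ge2$, with independent centered entries on and above the diagonal. Suppose the entries are bounded by $R$ and their variance matrix $\mathbf U$ has row sums at most $\sigma^2$. Then [10, Sec. 2.3.2]

$$\mathbb E\|\mathbf A\|\le\Lambda(\mathbf U)+C\big[(R\sigma)^{1/2}\log^{3/4}N+R^{1/3}\sigma^{2/3}\log^{2/3}N+R\log N\big].\tag{B2}$$

Here the norm of the free model of [10] equals $\Lambda(\mathbf U)$ because its moments are given by Eq. (4), and the parameter $v$ of [10] is at most $\sqrt2R$.

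Apply Eq. (B1) to the two triangular parts of $\bar{\mathbf X}_N$. Since $\bar V_{jk}^2\le4\kappa_j\kappa_k$, this gives

$$\mathbb E\|\bar{\mathbf X}_N\|\le C\|\xi\|_4\,\bar d_N^{1/2}\tag{B3}$$

for any centered $\xi$. With Eq. (2), this is the first assertion.

For the second, choose the partition so that $\|\xi-\xi'\|_4\le\varepsilon$, and let $n_0=\lceil\log^5N\rceil$. Split $\bar{\mathbf X}_N$ into three parts:

- The matrix built from $\xi-\xi'$ has expected norm at most $C\varepsilon\bar d_N^{1/2}$, by Eq. (B3).
- The $n_0\times n_0$ corner built from $\xi'$ has expected norm $O(\bar d_{n_0}^{1/2})=o(\bar d_N^{1/2})$, by Eq. (B3) and the hypothesis.
- The remainder has variances at most $\bar V_{jk}$ and entries bounded by $C_\varepsilon\kappa_{n_0}^{1/2}\le C_\varepsilon\bar d_N^{1/2}\log^{-5/2}N$. By Eq. (B2), its expected norm is at most $\Lambda(\bar{\mathbf V}_N)+o(\bar d_N^{1/2})$.

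Since $\Lambda(\bar{\mathbf V}_N)\ge\bar d_N^{1/2}$ and $\varepsilon$ is arbitrary, $\mathbb E\|\bar{\mathbf X}_N\|\le(1+o(1))\Lambda(\bar{\mathbf V}_N)$. The hypothesis forces $\Gamma\to\infty$, so part (i) supplies the matching lower bound. Together they give convergence in probability. ∎

## Appendix C: Large-$N$ limit and the continuum fixed point

### 1. Limiting kernels

On $(0,1]^2$ define $K_N(x,y)=Ns_{\lceil Nx\rceil,\lceil Ny\rceil}/\gamma(N)$. These kernels are ordered and have integral at most one, so $K_N\le1/(xy)$. They therefore have uniformly bounded variation away from the axes, and a subsequence converges a.e. to an ordered kernel $K$. Define $t_p(K)$ by Eq. (4), with integrals in place of sums. We claim that, along this subsequence, the collapsed eigenvalue distribution converges almost surely to a symmetric law $\mu_K$ with

$$\int x^{2p}d\mu_K=\int_0^1t_p(K)\in[0,\infty].\tag{C1}$$

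We use [5, Theorem 3.2]. For uniformly bounded variance profiles with convergent tree densities, under Lindeberg's condition, the eigenvalue distribution converges almost surely to the symmetric law whose even moments are the limiting tree sums.

Set the first $\lfloor\varepsilon N\rfloor$ rows and columns to zero. The theorem then applies, and gives a law $\mu^\varepsilon$ for the kernel $K^\varepsilon=K\mathbf 1_{[\varepsilon,1]^2}$. The modification has rank at most $2\varepsilon N$, so it changes distribution functions by at most $2\varepsilon$. Hence $\mu^\varepsilon$ converges to a law $\mu_K$ as $\varepsilon\to0$, and $\mu_K$ is the limit for the full matrix.

Interlacing gives $\mu^\varepsilon(|x|>u)\le\mu_K(|x|>u)$ for a.e. $u>0$. Monotone convergence of $t_p(K^\varepsilon)$ then yields "$\ge$" in Eq. (C1), and Fatou's lemma yields "$\le$".

By Eqs. (1) and (7), and the monotonicity of $\kappa$,

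$$\kappa_n\sim\gamma_0\,c\,n^{\beta-1}.\tag{C2}$$

To see this, compare the sums of $2n\kappa_n$ over $(N,(1+\varepsilon)N]$ and $((1-\varepsilon)N,N]$ with $\kappa_N\sum2n$, and let $\varepsilon\to0$. The shell kernels thus converge, along the full sequence, to

$$\bar K(x,y)=c\max(x,y)^{\beta-1}.$$

We set $\mu_\beta:=\mu_{\bar K}$.

### 2. The moment recursion

Write $M_p=\int t_p(\bar K)$ for now, and let us show that it agrees with Eq. (8). By homogeneity, trees with $b$ edges and labels in $(0,y]$ have total weight $y^{1+\beta b}M_b$.

Re-root each tree at the vertex with the largest label $y$. A plane tree with $p\ge1$ edges has $2p$ corners at which it can be rooted, and a vertex of degree $r$ has $r$ of them. Re-rooting therefore contributes a factor $2p/r$. Each of the $r$ edges at the new root has weight $cy^{\beta-1}$, whatever the label at its other end. Hence

$$M_p=2p\int_0^1y^{\beta p}dy\ \sum_{r\ge1}\frac{c^r}r\sum_{b_1+\dots+b_r=p-r}M_{b_1}\cdots M_{b_r}.$$

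By induction, $M_p<\infty$ exactly when $1+\beta p>0$. For those $p$, and with $M(\zeta)=\sum M_p\zeta^p$, this reads

$$(1+\beta p)M_p=-2p\,[\zeta^p]\log(1-c\zeta M).$$

Equivalently, $(1-c\zeta M)(M-1+\beta\zeta M')=2c\zeta(\zeta M)'$ up to those orders. Comparing coefficients gives Eq. (8), which proves Theorem 4(i). Substituting $G=\sum M_pz^{-2p-1}$ gives Eq. (10) as an identity of formal series for $\beta\ge0$.

### 3. Proof of Theorem 4(ii)

Take a subsequential limit $K$, so that $\mu=\mu_K$. The second moment of $\mu$ is one, so $\iint K=1$. Fatou's and Scheffé's lemmas give $K_N\to K$ in $L^1$. The diagonal excess $\sum_{j\le N}s_{jj}/(N\gamma(N))=1-\iint K_N$ therefore tends to zero. Equation (7) now gives $\iint_{(0,y]^2}K=y^{1+\beta}$. Differentiating,

$$\frac1y\int_0^yK(x,y)\,dx=cy^{\beta-1}\quad\text{for a.e. }y.$$

So $K$ and $\bar K$ have the same shell averages. Chebyshev's integral inequality gives $\langle f,Kg\rangle\ge\langle f,\bar Kg\rangle$ for nonnegative nonincreasing $f,g$. The induction in Eq. (6) involves only nonnegative integrals and applies unchanged. With Eq. (C1), it proves the moment bounds.

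The fourth moment is $2\|K1\|^2$, and $\|K1\|^2\ge\langle K1,\bar K1\rangle\ge\|\bar K1\|^2$. For $-1/2<\beta<1$, the function $\bar K1$ is square integrable and strictly decreasing. Equality in the last step then forces $K(\cdot,y)$ to be a.e. constant on $(0,y)$ for a.e. $y$. Thus $K=\bar K$. ∎

### 4. Proof of Theorem 4(iii) and Eq. (9)

For $\beta>0$ the row integrals of $\bar K$ are at most $c/\beta$, so $M_p\le(4c/\beta)^p$. Hence $\mu_\beta$ has compact support, with edge $E=\lim M_p^{1/2p}$, and Eq. (10) holds for $|z|>E$.

For real $z>E$, put $g=\sum t_p(\bar K)z^{-2p-1}$ and $h=-\partial_zg$. Both are positive and integrable. They satisfy $1/g=z-\bar Kg$ and $h/g^2=1+\bar Kh$. A Schur test, as in [4], gives

$$0\le zG(z)-1=\langle g,\bar Kg\rangle\le\iint\bar K(x,y)\,g(x)^2\frac{h(y)}{h(x)}\,dx\,dy\le1.$$

So $G(E)$ is finite and $1\le EG(E)\le2$. Rewrite Eq. (10) as

$$\Big[c-\frac\beta2z(z-cG)\Big]G'=1-\Big(1-\frac\beta2\Big)G(z-cG).$$

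If the bracket were nonzero at $z=E$, existence and uniqueness for analytic differential equations would continue $G$ analytically through $E$. This contradicts Pringsheim's theorem, since the coefficients $M_p$ are nonnegative. Hence $E^2=c[2/\beta+EG(E)]$, and the two-sided bound in Eq. (9) follows.

Finally, two applications of Chebyshev's inequality give $\langle t_a,\bar Kt_b\rangle\ge M_aM_b$. So $M_p$ is at least the $p$th Catalan number, and $E\ge2$. For $\beta<1$ we have $M_2>2$. Then $E=2$ would give $EG(E)=\sum M_p4^{-p}>2$, which is impossible. ∎

### 5. Proof of Theorem 4(iv)

At $\beta=0$, Eq. (10) becomes $G'=2-2zG+G^2$. Let $\varphi$ be the resolvent of the centered Gaussian law of variance $1/2$. It satisfies $\varphi'=2-2z\varphi$ and

$$\varphi(x+i0)=\sqrt\pi\,e^{-x^2}(\operatorname{erfi}x-i).$$

By the Nevanlinna representation of $1/\varphi$, the function $2(z-1/\varphi)$ is the resolvent of a probability measure. The boundary values are continuous and nonzero, so Stieltjes inversion gives the density in Eq. (11). Direct differentiation shows that this resolvent solves $G'=2-2zG+G^2$. Its moments therefore obey Eq. (8). They determine the law because its tails are Gaussian, so the law is $\mu_0$. ∎

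## Appendix D: Large-$N$ behaviour of the extremal edge

We prove Theorem 3, rescaling so that $\gamma_0=1$.

For $\beta\ge0$, we have $\Gamma(N)\sim N^\beta/\beta$ or $\Gamma(N)\sim\log N$. Both growth conditions of Theorem 2 hold, so it remains to evaluate $\Lambda(\bar{\mathbf V}_N)$.

Let $U_{jk}=c\max(j,k)^{\beta-1}$ for $j,k\le N$. By Eq. (C2), for each $\varepsilon>0$ we have $(1-\varepsilon)\mathbf U-\mathbf W\le\bar{\mathbf V}_N\le(1+\varepsilon)\mathbf U+\mathbf W$ entrywise. Here $\mathbf W\ge0$ has bounded entries and is supported on the diagonal and a fixed corner. Lemma 1(b) gives $\Lambda(\mathbf W)=O(1)$ and $\Lambda(\mathbf U)\to\infty$, and hence $\Lambda(\bar{\mathbf V}_N)\sim\Lambda(\mathbf U)$.

*Relevant regime.* On the cell $(j-1,j]\times(k-1,k]$ we have $U_{jk}\le\bar K(x,y)$. So the tree sums of $\mathbf U$ satisfy $\sum_jt_p(j)\le N^{1+\beta p}M_p$, which gives $\Lambda(\mathbf U)\le N^{\beta/2}E_\beta$. Conversely, $N^{-1-\beta p}\sum_jt_p(j)\to M_p$ by dominated convergence, and $\Lambda(\mathbf U)^{2p}\ge N^{-1}\sum_jt_p(j)$. Letting $N\to\infty$ and then $p\to\infty$ gives $\Lambda(\mathbf U)\sim N^{\beta/2}E_\beta$.

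*Marginal regime.* Here $U_{jk}=1/(2\max(j,k))$. The trial vector $g_j=(1+\log j)^{-1/2}$ satisfies

$$(\mathbf Ug)_j\le\frac12+\int_j^N\frac{dy}{2y\sqrt{1+\log y}}=\frac12+\sqrt{1+\log N}-\frac1{g_j}.$$

By Lemma 1(a), $\Lambda(\mathbf U)\le\sqrt{1+\log N}+1/2$.

For the lower bound, take real $z>\Lambda(\mathbf U)$ and put $F_j=1/G_j(z)\in(0,z]$. Equation (3) shows that $F$ is increasing and that

$$F_{j+1}-F_j=\frac1{2j(j+1)}\sum_{k\le j}\frac1{F_k}\ge\frac1{2(j+1)F_j}.$$

Thus $F_{j+1}^2-F_j^2\ge1/(j+1)$, and $z^2\ge F_N^2\ge\log N-1$. Hence $\Lambda(\mathbf U)\sim\sqrt{\log N}$.

*Irrelevant regime.* The sequence $\lambda_{\max}(\mathbf X_N)$ is nondecreasing, and we show that it is eventually positive almost surely. Since $N\gamma(N)\to\infty$, all $s_{1k}$ are positive. If all $s_{kk}$ are positive, then some $X_{kk}$ is positive almost surely. Otherwise $X_{kk}=0$ for all large $k$, and almost surely $X_{1k}\ne0$ for one such $k$. The principal minor on $\{1,k\}$ then has negative determinant, and so it has a positive eigenvalue.

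For the shell ensemble, $\Gamma$ is bounded. Theorem 2(ii) and monotone convergence show that $\lim\lambda_{\max}(\bar{\mathbf X}_N)$ is finite almost surely. Dividing by $\sqrt{\gamma(N)}\sim N^{\beta/2}$ completes the proof. ∎
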